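# A Short Proof of the Dynamic Regret Bound for Adversarial Linear Mixture MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit episodic linear mixture MDPs with an unknown transition kernel and adversarial rewards under full information. Let $d$ be the feature dimension, $H$ the horizon, $K$ the number of episodes and $P_T$ the path length of the compared policies. The main theorem of Li, Zhao and Zhou (NeurIPS 2023) bounds the dynamic regret of their algorithm POWERS-FixShare by
$$\widetilde{\mathcal O}\Big(\sqrt{dH^4K+d^2H^3K}+\sqrt{H^4(K+P_T)(1+P_T)}\Big).$$
We give a short, self-contained proof for the same algorithm and parameters. Policy improvement is analyzed by one summation by parts over trajectories. Policy evaluation needs no recursion between variance and estimation error, because optimism alone bounds the total variance of the estimated values. The only results we quote are Hoeffding's lemma and the elliptical potential lemma.

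The original proof leaves an additive term $d^2H^3+d^{5/2}H^{5/2}$ implicit. Ours reduces it to $d^{5/2}H^2$, and removes it entirely after one regression is reweighted.

## 1 Introduction

In an adversarial Markov Decision Process (MDP), a learner faces fixed dynamics and rewards that change arbitrarily over time [1]. Linear mixture models [2] make this problem tractable for large state spaces. Cai et al. [3] analyzed policy optimization in this model. He et al. [4] then obtained nearly optimal static regret with the variance-weighted regression of Zhou et al. [5].

When no single policy is good throughout, one compares the learner's policies $\pi_k$ with a sequence $\pi_1^c,\dots,\pi_K^c$. This gives the *dynamic regret*
$$\text{D-Regret}(K)=\sum_{k=1}^K\Big(V_{k,1}^{\pi_k^c}(s_1)-V_{k,1}^{\pi_k}(s_1)\Big).$$
Li et al. [6, Theorem 3] added a fixed-share step to the algorithm of [4] and bounded its dynamic regret by $\widetilde{\mathcal O}(\mathcal R(P_T))$, where
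$$\mathcal R(P)=\sqrt{dH^4K+d^2H^3K}+\sqrt{H^4(K+P)(1+P)}.$$
Their proof runs through fifteen lemmas. Seven are quoted, including the two hardest: the validity of the confidence sets and the bound on the sum of estimated variances.

This work proves the theorem from scratch, including those two steps. We make three remarks on the results.

1. Theorem 1 concerns the unmodified algorithm. It has an additive term $d^{5/2}H^2$, which is smaller than the term $d^2H^3+d^{5/2}H^{5/2}$ that arises in [6, Lemmas 11 and 12] and is omitted from the statement there. An example shows that this algorithm does incur an additive term.
2. After one regression is reweighted, the same proof gives $\widetilde{\mathcal O}(\mathcal R(P_T))$ for every $K$, with no additive term (Theorem 2).
3. The initial state is fixed, as in [4]. The setup of [6] lets it vary, but the telescoping argument there needs it fixed. We show that arbitrary initial states force linear regret on every algorithm.

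The proof is shorter for the following reasons.

- **The potential is a function of the trajectory.** The update rule bounds the total advantage along each trajectory by the change in its log-likelihood under the learner's policy. Summation by parts and a coupling finish the argument. This replaces the KL decomposition, the multiplicative stability lemma and the three lemmas on state distributions in [6].
- **The variance is bounded by optimism.** Optimistic value estimates form a bounded supermartingale under the learner's policy, so their total variance is at most $H^2$ however inaccurate they are. They are never compared with the true values, and there is no self-bounding inequality to solve over the episodes.
- **Less concentration is needed.** We stay with expectations over trajectories and pass to the observed data once. An induction makes the preliminary, coarse confidence set of [5] unnecessary.

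**Notations.** We write $[n]=\{1,\dots,n\}$, $\|x\|_\Sigma=\sqrt{x^\top\Sigma x}$, and $[x]_{[a,b]}$ for $x$ clipped to $[a,b]$. For policies, $\|\pi_h-\pi_h'\|_{1,\infty}=\sup_s\|\pi_h(\cdot|s)-\pi_h'(\cdot|s)\|_1$. The symbol $\widetilde{\mathcal O}$ hides only constants and polylogarithmic factors in $d,H,K,A,B,1/\delta$.

## 2 Related Work

**Dynamic regret of adversarial MDPs.** Fei et al. [7] and Zhong et al. [8] handle changing comparators by restarts, and Zhao et al. [9] treat known transitions. After [6], Li et al. [10] obtained a near-optimal bound without knowing the path length. Their algorithm is more elaborate: it combines variance-aware regression with an ensemble of mirror descent learners over occupancy measures.

**Fixed share.** The update and the use of log-weights to analyze it go back to Herbster and Warmuth [11]. Cesa-Bianchi et al. [12] allow shifting comparators whose total mass varies. Lemma 1 is a trajectory version of this classical argument.

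**Total variance.** Following Azar et al. [13], the analyses in [4, 5, 6] apply the law of total variance to the true value function and then transfer the bound to the estimate. A recent constrained extension of [4] assumes $K\ge d^3H^3$ [14]. Telescoping squared values directly is also a known device; see, e.g., Goo and Hong [15]. Up to a constant, our Lemma 3 is the continuation-value variance bound of Schlisselberg et al. [16], who use it to control a stability bonus in tabular MDPs. We apply it to the clipped optimistic estimates. Weighting the second-moment regression, as in Theorem 2, is an idea of Zhou and Gu [17].

**Self-normalized concentration.** The confidence sets rest on a Bernstein inequality of the type proved in [5]. The short proof we include is that of Martinez-Taboada et al. [18], based on Pinelis [19], with a slightly different potential.

## 3 Problem Setup

The MDP has a countable state space $\mathcal S$, an action set $\mathcal A$ of size $A$, transition kernels $\mathbb P_1,\dots,\mathbb P_H$ and an initial state $s_1$. We exclude the trivial cases $A=1$ and $KH=1$.

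At the start of episode $k$, the environment picks rewards $r_{k,h}:\mathcal S\times\mathcal A\to[0,1]$ and the learner picks a policy $\pi_k$. Both may depend on earlier episodes. The learner then generates a trajectory $(s_{k,h},a_{k,h})_h$ and observes the reward functions.

We write $\mathbb E_\pi\sum_h f_h$ for the expectation of $\sum_{h=1}^H f_h(s_h,a_h)$ over a fresh trajectory of $\pi$ from $s_1$, with the functions $f_h$ held fixed. Thus $V^\pi_{k,1}(s_1)=\mathbb E_\pi\sum_h r_{k,h}$. The mean and variance of $V(s')$ under $s'\sim\mathbb P_h(\cdot|s,a)$ are $[\mathbb P_hV](s,a)$ and $[\mathbb V_hV](s,a)$. The path length is
$$P_T=\sum_{k=2}^K\sum_{h=1}^H\|\pi^c_{k,h}-\pi^c_{k-1,h}\|_{1,\infty}.$$

**Definition 1 (Linear Mixture MDPs).** There are a known map $\phi$ and unknown vectors $\theta_h^*\in\mathbb R^d$ with $\|\theta_h^*\|_2\le B$ such that $\mathbb P_h(s'|s,a)=\langle\phi(s'|s,a),\theta_h^*\rangle$. Moreover, $\phi_V(s,a)=\sum_{s'}\phi(s'|s,a)V(s')$ has norm at most $1$ whenever $V$ takes values in $[0,1]$.

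In particular, $\mathbb P_hV=\langle\phi_V,\theta_h^*\rangle$.

## 4 Dynamic Regret with Known $P_T$

In each episode, POWERS-FixShare computes estimates $Q_{k,h}$ with values in $[0,H]$ and sets
$$V_{k,h}(s)=\langle\pi_{k,h}(\cdot|s),Q_{k,h}(s,\cdot)\rangle,\qquad V_{k,H+1}=0.$$
Define the surplus $\xi_{k,h}=Q_{k,h}-r_{k,h}-\mathbb P_hV_{k,h+1}$. For any policy $\pi$, the sum $\mathbb E_\pi\sum_h(\mathbb P_hV_{k,h+1}-V_{k,h})$ telescopes to $-V_{k,1}(s_1)$. Hence
$$V^\pi_{k,1}(s_1)-V_{k,1}(s_1)=\mathbb E_\pi\sum_h(Q_{k,h}-V_{k,h}-\xi_{k,h}).$$
Under $\pi_k$, the term $Q_{k,h}-V_{k,h}$ has mean zero. Subtracting the identities for $\pi_k^c$ and $\pi_k$ gives the usual decomposition [3, 7]: if $\xi_{k,h}\ge0$ everywhere, then
$$\text{D-Regret}(K)\le\sum_k\mathbb E_{\pi_k^c}\sum_h(Q_{k,h}-V_{k,h})+\sum_k\mathbb E_{\pi_k}\sum_h\xi_{k,h}.\tag{1}$$
The two terms correspond to the two phases of the algorithm.

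### 4.1 Policy Improvement Phase

The policy $\pi_1$ is uniform, and
$$\pi_{k+1,h}(a|s)=(1-\gamma)\frac{\pi_{k,h}(a|s)\,e^{\eta Q_{k,h}(s,a)}}{\sum_{b}\pi_{k,h}(b|s)\,e^{\eta Q_{k,h}(s,b)}}+\frac\gamma A,\qquad\gamma=\frac1{KH}.\tag{2}$$

**Lemma 1.** *For any $\eta>0$, any functions $Q_{k,h}$ with values in $[0,H]$ and any compared policies,*
$$\sum_k\mathbb E_{\pi_k^c}\sum_h(Q_{k,h}-V_{k,h})\le\frac{\eta KH^3}8+\frac1\eta\Big(2+H\log A+\frac{HP_T}2\log\frac A\gamma\Big).$$

The proof is in Appendix A.1.

### 4.2 Policy Evaluation Phase

For each stage $h$, the algorithm maintains two ridge regressions with parameter $\lambda=1/B^2$, the value used in [4]. Given data $(x_j,y_j)_{j<k}$, such a regression outputs
$$\Sigma=\lambda I+\sum_{j<k}x_jx_j^\top,\qquad\theta=\Sigma^{-1}\sum_{j<k}y_jx_j.$$
Denote the two outputs in episode $k$ by $(\widehat\Sigma_{k,h},\widehat\theta_{k,h})$ and $(\widetilde\Sigma_{k,h},\widetilde\theta_{k,h})$.

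We drop the indices $k,h$ when they are clear and abbreviate $V=V_{k,h+1}$. For $h=H,\dots,1$, define the following functions of $(s,a)$:
$$\begin{aligned}
Q&=\big[r+\langle\widehat\theta,\phi_V\rangle+\widehat\beta_k\|\phi_V\|_{\widehat\Sigma^{-1}}\big]_{[0,H-h+1]},\\
v&=\big[\langle\widetilde\theta,\phi_{V^2}\rangle\big]_{[0,H^2]}-\big[\langle\widehat\theta,\phi_V\rangle\big]_{[0,H]}^2,\\
E&=\min\big\{H^2,\widetilde\beta_k\|\phi_{V^2}\|_{\widetilde\Sigma^{-1}}\big\}+\min\big\{H^2,2H\breve\beta_k\|\phi_V\|_{\widehat\Sigma^{-1}}\big\},\\
\sigma&=\sqrt{\max\{H^2/d,\ v+E\}},\qquad\widehat x=\phi_V/\sigma,\qquad\widetilde x=\phi_{V^2}.
\end{aligned}$$
The first regression then receives the pair $(\widehat x,V(s_{k,h+1})/\sigma)$ and the second receives $(\widetilde x,V^2(s_{k,h+1}))$, both evaluated at $(s_{k,h},a_{k,h})$. With $\delta\in(0,1)$ and $\ell_k=\log(4k^2H/\delta)$, the radii are those of [6]:
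$$\begin{aligned}
\widehat\beta_k&=8\sqrt{d\ell_k\log(1+k/\lambda)}+4\sqrt d\,\ell_k+1,\\
\breve\beta_k&=8d\sqrt{\ell_k\log(1+k/\lambda)}+4\sqrt d\,\ell_k+1,\\
\widetilde\beta_k&=8H^2\sqrt{d\ell_k\log(1+kH^4/(d\lambda))}+4H^2\ell_k+1.
\end{aligned}$$
This completes the description of the algorithm. All the functions above are determined by $r_k$, $\pi_k$ and earlier episodes, so they are fixed before the $k$th trajectory is drawn.

The next three lemmas hold however the policies $\pi_k$ are chosen from the past.

**Lemma 2.** *With probability at least $1-\delta/2$, for all $k$, $h$ and $(s,a)$,*
$$\|\widehat\theta-\theta_h^*\|_{\widehat\Sigma}\le\widehat\beta_k,\qquad\|\widetilde\theta-\theta_h^*\|_{\widetilde\Sigma}\le\widetilde\beta_k,\qquad|v-\mathbb V_hV|\le E.$$

**Lemma 3.** *If $\xi_{k,h}\ge0$ for all $h$, then $\mathbb E_{\pi_k}\sum_h\mathbb V_hV_{k,h+1}\le H^2$.*

**Lemma 4.** *With probability at least $1-\delta$, we have $\xi_{k,h}\ge0$ everywhere and*
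$$\sum_k\mathbb E_{\pi_k}\sum_h\xi_{k,h}\le\widetilde{\mathcal O}\Big(\sqrt{dH^4K+d^2H^3K}+d^{5/2}H^2\Big).$$

The proofs are in Appendices A.2–A.4.

### 4.3 Regret Guarantee

Substituting Lemmas 1 and 4 into (1) gives the main theorem (Appendix A.5).

**Theorem 1.** *Let $P\ge0$ and $\eta=\min\{\sqrt{(P+\log A)/K},1\}/H$. With probability at least $1-\delta$, simultaneously for all compared policies with $P_T\le P$, POWERS-FixShare satisfies*
$$\text{D-Regret}(K)\le\widetilde{\mathcal O}\big(\mathcal R(P)+d^{5/2}H^2\big).$$

**Remark 1.** Taking $P=P_T$ gives Theorem 3 of [6]. The additive term is absorbed by $\mathcal R(P)$ once $K\ge d^3H$. The corresponding condition for the original proof is $K\ge d^3H^2+d^2H^3$.

The *reweighted* algorithm divides each covariate and response of the second regression by $2H\sigma$, and uses $\widehat\beta_k$ for all three radii. The same proof applies to it (Appendix A.6).

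**Theorem 2.** *In the setting of Theorem 1, the reweighted algorithm satisfies $\text{D-Regret}(K)\le\widetilde{\mathcal O}(\mathcal R(P))$ for every $K$.*

The next proposition shows that the fixed initial state and the additive term in Theorem 1 are both needed. It is proved in Appendix A.7 and is not used elsewhere.

**Proposition 1.**

*(i) If the environment may choose the initial states, every algorithm has expected regret at least $KH/2$ on some instance with $d=1$, $A=2$ and $P_T=0$.*

*(ii) For even $H$, $d=H^2$ and $K=d^3/2$, there is an instance with $A=d$, $B=H$ and $P_T=0$ on which POWERS-FixShare has regret $\Omega(d^{5/2}H^2)=\Omega(H^7)$, with probability tending to one as $H\to\infty$. For these parameters, $\mathcal R(0)=\mathcal O(H^{13/2})$.*

**Remark 2.** Only the coupling in Lemma 1 uses the common initial state. If that state changes $J$ times, both theorems hold under the condition $P_T+2J\le P$.

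## 5 Dynamic Regret with Unknown $P_T$

The ensemble guarantee [6, Theorem 5] follows from the same lemmas. The ensemble runs (2) with the step sizes
$$\eta_i=\frac{2^i}H\sqrt{\frac{\log A}K},\qquad i\in[N],\qquad N=\Big\lfloor\tfrac12\log_2\frac K{\log A}\Big\rfloor\ge1.$$
All base policies $\pi_k^i$ are updated with the same estimates $Q_{k,h}$. Let $i^*_{k,h}(s)$ maximize $\langle\pi^i_{k,h}(\cdot|s),Q_{k,h}(s,\cdot)\rangle$ over $i$, with $i^*_{0,h}$ arbitrary. At state $s$ and stage $h$ of episode $k$, the learner follows base policy $i^*_{k-1,h}(s)$. Define
$$S_T=\sum_k\mathbb E_{\pi_k^c}\sum_h\mathbb 1[i^*_{k,h}\ne i^*_{k-1,h}].$$

**Theorem 3.** *With probability at least $1-\delta$, for all compared policies, the ensemble satisfies*
$$\text{D-Regret}(K)\le\widetilde{\mathcal O}\big(\mathcal R(P_T)+d^{5/2}H^2\big)+HS_T.$$

The proof is in Appendix A.8.

## 6 Conclusion and Future Work

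The dynamic regret bound of [6] follows from a log-likelihood potential on trajectories, a variance bound that uses only optimism, and standard ridge regression estimates. We have not revisited the lower bound of [6] or improved the leading terms. A natural next question is whether the stability bonus of [16] can be combined with Lemma 1 to reduce the power of $H$ in the path-length term.

## A Proofs

The proof of the main theorem consists of A.1–A.5 and the general-purpose Lemmas 5–7 of Appendix B.

### A.1 Proof of Lemma 1

*Proof.* For a trajectory $\tau=(s_h,a_h)_{h\le H}$, let
$$L_k(\tau)=\sum_h\log\frac1{\pi_{k,h}(a_h|s_h)}\in\Big[0,\ H\log\frac A\gamma\Big].$$
Drop the term $\gamma/A$ in (2), take logarithms and bound the denominator by Hoeffding's lemma (Lemma 5). Since $-\log(1-\gamma)\le2\gamma$, summing over $h$ gives, for every $\tau$,
$$\eta\sum_h\big(Q_{k,h}(s_h,a_h)-V_{k,h}(s_h)\big)\le L_k(\tau)-L_{k+1}(\tau)+\frac{\eta^2H^3}8+\frac2K.$$
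Take the expectation under $\pi_k^c$ and sum over $k$. As $L_1=H\log A$ and $L_{K+1}\ge0$, summation by parts yields
$$\sum_{k=1}^K\mathbb E_{\pi_k^c}[L_k-L_{k+1}]\le H\log A+\sum_{k=2}^K\big(\mathbb E_{\pi_k^c}L_k-\mathbb E_{\pi_{k-1}^c}L_k\big).$$

Run $\pi_k^c$ and $\pi_{k-1}^c$ together from $s_1$, with maximally coupled actions and common transitions until the actions first differ. The trajectories differ with probability at most $\frac12\sum_h\|\pi^c_{k,h}-\pi^c_{k-1,h}\|_{1,\infty}$. The last sum is therefore at most $\frac12P_T\cdot H\log(A/\gamma)$. ∎

### A.2 Proof of Lemma 2

*Proof.* For given $k,h$, the first two inequalities imply the third. Indeed, by Cauchy–Schwarz, the two clipped inner products in $v$ are within $\widetilde\beta_k\|\phi_{V^2}\|_{\widetilde\Sigma^{-1}}$ of $\mathbb P_hV^2$ and within $\widehat\beta_k\|\phi_V\|_{\widehat\Sigma^{-1}}$ of $\mathbb P_hV$, respectively. Squaring is $2H$-Lipschitz on $[0,H]$, we have $\widehat\beta_k\le\breve\beta_k$, and each term of $v$ is in error by at most $H^2$.

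Fix $h$. For either regression, let $\varepsilon_j=y_j-\langle x_j,\theta_h^*\rangle$. This noise has mean zero given the history up to the action $a_{j,h}$, and
$$\|\theta-\theta_h^*\|_\Sigma=\Big\|\sum_{j<k}\varepsilon_jx_j-\lambda\theta_h^*\Big\|_{\Sigma^{-1}}\le\Big\|\sum_{j<k}\varepsilon_jx_j\Big\|_{\Sigma^{-1}}+1.\tag{3}$$
As in [5], truncate the noise of the first regression: replace $\varepsilon_j$ by $0$ if $\mathbb V_hV_{j,h+1}>\sigma_{j,h}^2$ at $(s_{j,h},a_{j,h})$. This condition is determined before $s_{j,h+1}$ is drawn.

Since $\sigma\ge H/\sqrt d$, Lemma 7 applies to the truncated noise with $(X,R,\nu)=(\sqrt d,\sqrt d,1)$. It applies to the second regression with $X=R=\nu=H^2$. Take $n=k-1$ and $\ell=\ell_k$. The right side of (3), computed with these noises, is then at most $\widehat\beta_k$ and $\widetilde\beta_k$ respectively, for all $k,h$, except with probability
$$2H\sum_{k\ge1}e^{1-2\ell_k}=\frac{e\delta^2}{8H}\sum_{k\ge1}k^{-4}\le\frac\delta2.$$

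Outside this exceptional event, induct on $k$. If the lemma holds for all $j<k$, then $\mathbb V_hV\le v+E\le\sigma^2$ in those episodes, so no noise was truncated. Hence (3) gives the first two inequalities for $k$, and the third follows. ∎

### A.3 Proof of Lemma 3

*Proof.* We omit the index $k$. Since $\xi_h\ge0$ and $r_h\ge0$, we have $\mathbb P_hV_{h+1}\le Q_h\le H$. Therefore
$$\mathbb V_hV_{h+1}=\mathbb P_h(H-V_{h+1})^2-(H-\mathbb P_hV_{h+1})^2\le\mathbb P_h(H-V_{h+1})^2-(H-Q_h)^2.$$
By Jensen's inequality over the action, the expectation of the right side under $\pi_k$ is at most
$$\mathbb E_{\pi_k}\big(H-V_{h+1}(s_{h+1})\big)^2-\mathbb E_{\pi_k}\big(H-V_h(s_h)\big)^2.$$
The sum over $h$ telescopes to at most $H^2$. ∎

### A.4 Proof of Lemma 4

*Proof.* Define
$$u_{k,h}=\min\big\{1,\ \max\{\|\widehat x\|_{\widehat\Sigma^{-1}},\|\widetilde x\|_{\widetilde\Sigma^{-1}}\}\big\},\qquad U=\sum_k\mathbb E_{\pi_k}\sum_hu_{k,h}^2.$$

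**Bounding $U$.** Let $Y_k=\frac1H\sum_hu_{k,h}^2(s_{k,h},a_{k,h})\in[0,1]$. Let $\bar Y_k$ be its conditional mean before the $k$th trajectory is drawn, so that $U=H\sum_k\bar Y_k$. Lemma 6, applied to both regressions, gives $\sum_kY_k\le4d\log(1+KH^4/\lambda)$.

Since $e^{-y}\le1-y/2$ on $[0,1]$, the conditional mean of $e^{\bar Y_k/2-Y_k}$ is at most $1$. Applying Markov's inequality to the product over $k$ shows that, with probability at least $1-\delta/2$,
$$U\le2H\Big(\sum_kY_k+\log\frac2\delta\Big)=\widetilde{\mathcal O}(dH).$$
Assume this event and that of Lemma 2.

**Pointwise bounds.** Before clipping, $Q$ exceeds $r+\mathbb P_hV$ by an amount in $[0,2\widehat\beta_k\|\phi_V\|_{\widehat\Sigma^{-1}}]$. Also, $r+\mathbb P_hV$ lies in the clipping interval. As $\widehat\beta_k\sigma\ge H$, we get
$$0\le\xi\le\min\big\{H,\ 2\widehat\beta_k\sigma\|\widehat x\|_{\widehat\Sigma^{-1}}\big\}\le2\widehat\beta_K\sigma u.\tag{4}$$
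In the same way, $\widetilde\beta_k\ge H^2$ and $\breve\beta_k\sigma\ge H$ give $E\le\widetilde\beta_Ku+2H\breve\beta_K\sigma u$. By the AM–GM inequality,
$$2E\le\frac{H^2}d+\frac{\sigma^2}2+Cu^2,\qquad C=\frac{d\widetilde\beta_K^2}{H^2}+8H^2\breve\beta_K^2=\widetilde{\mathcal O}(d^2H^2).\tag{5}$$
Lemma 2 gives $\sigma^2\le H^2/d+\mathbb V_hV+2E$. Hence
$$\sigma^2\le4H^2/d+2\,\mathbb V_hV+2Cu^2.\tag{6}$$

**Summing.** Apply Cauchy–Schwarz to (4), then use (6) and Lemma 3:
$$\sum_k\mathbb E_{\pi_k}\sum_h\xi_{k,h}\le2\widehat\beta_K\sqrt{U\big(4KH^3/d+2KH^2+2CU\big)}.\tag{7}$$
Since $\widehat\beta_K=\widetilde{\mathcal O}(\sqrt d)$, the three terms contribute $\widetilde{\mathcal O}(\sqrt{dH^4K})$, $\widetilde{\mathcal O}(\sqrt{d^2H^3K})$ and $\widetilde{\mathcal O}(d^{5/2}H^2)$. ∎

### A.5 Proof of Theorem 1

*Proof.* Work on the event of Lemma 4, which does not depend on the compared policies. Then (1) holds, and Lemma 4 bounds its second term.

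Put $p=P+\log A$. We have $\eta\le\sqrt{p/K}/H$ and $1/\eta\le H(1+\sqrt{K/p})$. By Lemma 1, the first term of (1) is at most
$$\mathcal O\Big(H^2\big(\sqrt{pK}+p\big)\log(AKH)\Big)=\widetilde{\mathcal O}\Big(\sqrt{H^4(K+P)(1+P)}\Big).\qquad∎$$

### A.6 Proof of Theorem 2

*Proof.* Now $\widetilde x=\phi_{V^2}/(2H\sigma)$. The second regression has the same form as the first, with target $V^2/(2H)$ in place of $V$. This target takes values in $[0,H]$. Its variance is at most $\mathbb V_hV$, because $t\mapsto t^2/(2H)$ is $1$-Lipschitz on $[0,H]$. Truncating both noises in A.2 therefore proves Lemma 2 with all radii equal to $\widehat\beta_k$.

In A.4 we now have $E\le4H\widehat\beta_K\sigma u$, so (5) holds with $C=32H^2\widehat\beta_K^2=\widetilde{\mathcal O}(dH^2)$. The last term of (7) then contributes $\widetilde{\mathcal O}(d^2H^2)$. This term is absorbed, because the regret never exceeds $KH$ and $\min\{KH,d^2H^2\}\le\sqrt{d^2H^3K}$. ∎

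### A.7 Proof of Proposition 1

*Proof.* (i) Let $\mathcal S=[K]$, $\phi(s'|s,a)=\mathbb 1[s'=s]$ and $\theta_h^*=1$. Draw independent uniform actions $b_1,\dots,b_K\in\{1,2\}$. Start episode $k$ at state $k$, with rewards $r_{k,h}(s,a)=\mathbb 1[s=k,\ a=b_k]$. The fixed policy $s\mapsto b_s$ earns $KH$. Since $\pi_k$ is independent of $b_k$, the learner earns $KH/2$ in expectation.

(ii) Take one state $s$ and $d$ actions. Let $\phi(s|s,a)$ be the $a$th coordinate vector and $\theta_h^*=(1,\dots,1)$, so that $B=H$ and $\lambda=H^{-2}$. Set $r_{k,h}(s,a)=\mathbb 1[a=1]$ for $h<H$, and $r_{k,H}=1$.

We claim that, as long as each action has been used fewer than $d^2$ times at each stage, $Q_{k,h}\equiv H-h+1$ for all $h$ and $\sigma_{k,h}\ge H$ for $h<H$. We induct on $k$, and backwards on $h$. The case $h=H$ is clear.

For $h<H$, we have $V=m:=H-h$ in this and all earlier episodes. The matrix $\widehat\Sigma$ is diagonal, with entries at most $\lambda+(d^2-1)m^2/H^2\le d^2m^2/H^2$. Thus $\|\phi_V\|_{\widehat\Sigma^{-1}}\ge H/d$. There is no noise, so the right side of (3) equals $1$ for both regressions, and $\widehat\theta\in[0,1]^d$. This has two consequences.

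- Before clipping, $Q\ge m+(\widehat\beta_k-1)H/d\ge m+1$.
- The sum of $v$ and the first term of $E$ is at least $m^2-m^2=0$. The second term of $E$ equals $H^2$, since $\breve\beta_k\ge d$. Hence $\sigma\ge H$.

This proves the claim. So the policy stays uniform until some count reaches $d^2$. Under uniform play, each count is binomial with mean $d^2/2$. By the Chernoff bound, no count reaches $d^2$ with probability at least $1-dHe^{-d^2/6}$. In that case, the regret against always playing action $1$ is $K(H-1)(1-1/d)=\Omega(H^7)$. ∎

### A.8 Proof of Theorem 3

*Proof.* Inequality (1) and Lemma 4 still apply. Let $V^i_{k,h}(s)=\langle\pi^i_{k,h}(\cdot|s),Q_{k,h}(s,\cdot)\rangle$. At a state where the maximizing index does not change, $V_{k,h}=\max_iV^i_{k,h}$. Hence, for every $i$,
$$Q_{k,h}-V_{k,h}\le Q_{k,h}-V^i_{k,h}+H\cdot\mathbb 1[i^*_{k,h}\ne i^*_{k-1,h}].$$
The first term of (1) is therefore at most $HS_T$ plus the bound of Lemma 1 with step size $\eta_i$. Some $\eta_i$ is within a factor of two of the step size in Theorem 1 for $P=P_T$, and this at most doubles the bound in A.5. ∎

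## B Supporting Lemmas

**Lemma 5 (Hoeffding [20]).** *If $Z$ takes values in $[0,H]$, then $\log\mathbb Ee^{\eta Z}\le\eta\,\mathbb EZ+\eta^2H^2/8$.*

**Lemma 6 (Abbasi-Yadkori et al. [21, Lemma 11]).** *Let $x_1,\dots,x_n\in\mathbb R^d$ satisfy $\|x_t\|_2\le X$. Put $\Sigma_t=\lambda I+\sum_{j\le t}x_jx_j^\top$ and $w_t=\min\{1,\|x_t\|_{\Sigma_{t-1}^{-1}}\}$. Then*
$$\sum_{t=1}^nw_t^2\le D:=2d\log\Big(1+\frac{nX^2}{d\lambda}\Big).$$

The last lemma is the Bernstein inequality, proved by the method of [18, 19].

**Lemma 7.** *In the setting of Lemma 6, let $(\mathcal F_t)$ be a filtration such that $x_t$ is $\mathcal F_{t-1}$-measurable. Let $\varepsilon_t$ be $\mathcal F_t$-measurable, with $|\varepsilon_t|\le R$, $\mathbb E[\varepsilon_t|\mathcal F_{t-1}]=0$ and $\mathbb E[\varepsilon_t^2|\mathcal F_{t-1}]\le\nu^2$. Put $M_t=\sum_{j\le t}\varepsilon_jx_j$. For any $\ell>0$,*
$$\Pr\Big(\|M_n\|_{\Sigma_n^{-1}}>4\nu\sqrt{D\ell}+4R\ell\Big)\le e^{1-2\ell}.$$

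*Proof.* Let $F(z)=\exp\sqrt{1+\|z\|_2^2}$. For vectors $z,y$ with $\|y\|_2\le1$, the function $g(c)=\sqrt{1+\|z+cy\|_2^2}$ is convex, $1$-Lipschitz and at least $1$. Differentiating $g^2$ twice gives $(g')^2+gg''=\|y\|_2^2$, so $(e^g)''\le\|y\|_2^2\,e^g$. By Taylor's theorem, for $|c|\le1$,
$$F(z+cy)\le F(z)\big(1+cg'(0)+2c^2\|y\|_2^2\big).$$

Set $\alpha=1/(R+\nu\sqrt{D/\ell})$ and $Z_t=\alpha\Sigma_t^{-1/2}M_t$. Apply the last inequality with
$$z=\alpha\Sigma_t^{-1/2}M_{t-1},\qquad y=\Sigma_t^{-1/2}x_t,\qquad c=\alpha\varepsilon_t.$$
Both vectors are $\mathcal F_{t-1}$-measurable. Since $\Sigma_t=\Sigma_{t-1}+x_tx_t^\top$, we have $\|z\|_2\le\|Z_{t-1}\|_2$ and $\|y\|_2\le w_t$. Thus
$$\mathbb E[F(Z_t)|\mathcal F_{t-1}]\le F(Z_{t-1})\exp(2\alpha^2\nu^2w_t^2).$$

It follows that $F(Z_t)\exp(-2\alpha^2\nu^2\sum_{j\le t}w_j^2)$ is a supermartingale starting at $e$. Lemma 6 and $\alpha^2\nu^2D\le\ell$ give $\mathbb Ee^{\|Z_n\|_2}\le e^{1+2\ell}$. By Markov's inequality, $\Pr(\|Z_n\|_2>4\ell)\le e^{1-2\ell}$, which is the claim. ∎
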